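\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[square,numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand\vec{\mathbf}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\title{Strategyproof Fairness in Generalized Kidney Exchange: \\ A Mechanism and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For pairwise kidney exchange, Roth, S\"onmez, and \"Unver found a lottery that is Lorenz dominant and under which no patient gains by hiding a compatibility. Fair lotteries have since been computed for longer cycles and chains. We ask whether they can also be truthful, meaning that hiding an acceptable kidney or a willing donor never raises a patient's probability of a transplant.
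For pools of $n$ vertices and exchanges of any fixed maximum size, we give a truthful mechanism, running in expected polynomial time, that is Lorenz dominant within a factor $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. It approximates maximin, Nash, and utilitarian welfare simultaneously within this factor. Random priority, and every other rule that maximizes generic report-independent scores, loses a factor $\Omega(\sqrt n)$.
We also prove two nearly tight impossibility results. Suppose that a truthful mechanism always selects a maximum-cardinality packing of cycles of length at most three, or that chains are unbounded. Then on some instance a patient is matched with probability $O(1/n)$, although an admissible lottery gives every patient $\Omega(1/\log n)$. For 3-cycles and chains of at most $L$ vertices, our bounds show that truthful Lorenz dominance within $n^{o(1)}$ is possible if and only if $L=n^{o(1)}$.
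\end{abstract}

\section{Introduction}

A patient who needs a kidney and has a willing but incompatible donor can join an exchange program. The program looks for short cycles of such pairs, and for chains started by nondirected donors (NDDs), in which each donor gives to the next patient. There are usually many good solutions, and they leave out different patients, so it is natural to choose among them by lottery. But the lottery is computed from information that patients supply. A patient can decline a compatible kidney, or can register only some of her willing donors. A rule that favors patients with few options invites both kinds of concealment.

We represent a pool by a directed compatibility graph, and a solution by a packing of disjoint cycles and chains. A program may then want
\begin{enumerate}
\item[(P1)] a lottery that gives the worst-off patients the best possible chances, and
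\item[(P2)] a guarantee that no patient improves her chances by hiding arcs at her vertex.
\end{enumerate}
When only 2-cycles are allowed, the two goals can be met together. Building on the work of Bogomolnaia and Moulin on bipartite graphs \cite{BM04}, Roth, S\"onmez, and \"Unver \cite{RSU05} showed that the egalitarian lottery over maximum matchings is both Lorenz dominant and strategyproof. It can be computed in polynomial time \cite{LLHT14}.

Programs now use 3-cycles and long chains \cite{ABS07,AAGR15}, and for these the two goals have been studied separately. For (P2), Hatfield \cite{Hat05} proved that consistent rules, including priority rules, are strategyproof under any restriction on the exchanges, and Aziz \cite{Aziz19} generalized this. These results give the worst-off patient no guarantee relative to the fairest lottery. Work on hospitals that hide pairs \cite{AFKP15}, and on patients with two simultaneous donors \cite{CGHZ26}, measures the total number of transplants.

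For (P1), fair lotteries can be found by enumeration or column generation \cite{FSBC21,DGHL}, and leximin fairness reduces to weighted optimization \cite{HAHS24}. Our starting point is the paper of Chang, Khare, and Shmoys \cite{CKS26}, which turns any packing subroutine into a nearly optimal lottery for a concave fairness objective. They suggest that incentive compatibility passes from the subroutine to the lottery. Their experiments also show that much of the benefit of the leximin lottery comes from simply shuffling the solver's input. Together these observations raise the question that we study: beyond pairwise exchange, how fair can a strategyproof lottery be?

The usual tools do not apply. In other settings, fair rules become truthful when the designer can exclude an agent from an outcome \cite{ABM19} or reduce one agent's allocation on its own \cite{CGG13}. A patient cannot be removed from a cycle without cancelling it for her partners. She may be matched mostly because others need her donor, and every change to their lottery is then a change to hers.

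\paragraph{Our contributions.}
Our main result (Theorem~\ref{thm:main}) is a strategyproof mechanism for exchanges of at most $L$ vertices. For every $k$, the $k$ worst-off patients receive at least a $1/\alpha$ fraction of the most that any lottery can give its own $k$ worst-off patients. For fixed $L$,
\[
\alpha=\exp\bigl(O(\sqrt{\log n\,\log\log n})\bigr),
\]
and the mechanism runs in expected polynomial time, without an integer programming solver. To our knowledge, no subpolynomial guarantee was known for a strategyproof mechanism, even for 3-cycles and the maximin objective. Random priority and its relatives lose a factor $\Omega(\sqrt n)$ already on matchings (Proposition~\ref{prop:score}).

We then show that two natural extensions of this result are impossible. A strategyproof mechanism that always returns a maximum-cardinality packing of 3-cycles loses a factor $\Omega(n/\log n)$ for the worst-off patient (Theorem~\ref{thm:card}). Thus patients' incentives do not carry over from a packing subroutine to its maximin lottery, or to any reasonable approximation of that lottery. With chains of up to $L$ vertices, every strategyproof mechanism loses $\Omega(L/\log L)$, even if it may discard transplants (Theorem~\ref{thm:chain}). Table~\ref{tab:summary} summarizes these results.

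\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|c|}
\hline
Exchanges & Output required to be maximum & Best factor \\
\hline
2-cycles \cite{RSU05} & always & $1$ \\
cycles of length at most 3 & always & $\Omega(n/\log n)$, at most $n$ \\
at most $L$ vertices, $L$ fixed & with probability $1-\epsilon$ & at most $n^{o(1)}/\epsilon$ \\
3-cycles and unbounded chains & no requirement & $\Omega(n/\log n)$, at most $n$ \\
\hline
\end{tabular}
\caption{Worst-case Lorenz factors of strategyproof mechanisms. In the second row the benchmark is restricted to lotteries over maximum-cardinality packings. The third row is Corollary~\ref{cor:mix}, which uses an exact solver.}
\label{tab:summary}
\end{table}

The mechanism repeatedly shuffles the possible exchanges and packs them greedily, each time working only for patients who have not yet had an offer. The analysis of how quickly these patients disappear is in the spirit of the sample-and-filter technique for maximal matching \cite{LMSV11}. The main difficulty is that a patient's report in one round affects all later rounds. We offset this effect with a strict gain from truthful reporting. Nissim, Smorodinsky, and Tennenholtz \cite{NST12} used such a gain to offset the small influence that an agent has on a differentially private mechanism. Here the influence need not be small, so the gain from each exchange must be proportional to the probability that this exchange has any influence. A random cutoff with a harmonic distribution has this property.

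Our guarantees are asymptotic, and the factor in Theorem~\ref{thm:main} is too large to be informative for pools of a few hundred pairs. We also do not determine the best factor for a fixed $L\ge3$, which may be polylogarithmic or constant.

\section{Model}

There is a fixed, publicly known set $V$ of $n\ge2$ vertices. It consists of a nonempty set $P$ of \emph{patients}, each with one or more donors, and a set of NDDs. An arc $u\to v$ of the compatibility graph $G$ means that some donor at $u$ can give to patient $v$. An \emph{exchange} is the vertex set of an allowed directed cycle, or of an allowed directed path that starts at an NDD and contains a patient. We measure cycles and chains by their number of vertices. We write $\Ex=\Ex(G)$ for the family of exchanges available in $G$.

A \emph{packing} is a set of pairwise disjoint exchanges. It \emph{covers} the patients that they contain, and its \emph{cardinality} is the number of patients covered. A patient is \emph{matchable} if she belongs to some exchange. A \emph{mechanism} maps each graph $G$ to a lottery over its packings, and $q_v(G)$ denotes the probability that patient $v$ is covered.

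Following \cite{RSU05}, patients care only about this probability. A patient can hide an incoming arc by declaring a kidney unacceptable, and can hide outgoing arcs by withholding donors. We assume that she cannot invent arcs. A mechanism is \emph{strategyproof} if $q_v(G)\ge q_v(G')$ whenever $G'$ arises from $G$ by deleting arcs incident to $v$. As $G$ is arbitrary, full disclosure is then a dominant strategy.

\subsection{Fairness Metrics}

For a vector $\vec q$ indexed by $P$, let $q_{(1)}\le q_{(2)}\le\cdots$ be its sorted entries and let $S_k(\vec q)=q_{(1)}+\dots+q_{(k)}$. A lottery with coverage vector $\vec q$ is \emph{$\alpha$-Lorenz dominant} if
\[
S_k(\vec q)\ \ge\ S_k(\vec q')/\alpha
\qquad\text{for all $k$ and all coverage vectors $\vec q'$ of lotteries.}
\]
A mechanism is $\alpha$-Lorenz dominant if its lottery is so on every graph. This is approximate majorization in the sense of Goel and Meyerson \cite{GM06}. Unmatchable patients have probability zero in every lottery, so the definition is unchanged if they are omitted.

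One guarantee of this kind controls many objectives. If $S_k(\vec x)\ge S_k(\vec y)$ for all $k$, then $F(\vec x)\ge F(\vec y)$ for every symmetric, concave, nondecreasing function $F$ on nonnegative vectors \cite[Chapter~3]{MOA11}. Hence an $\alpha$-Lorenz dominant lottery is an $\alpha$-approximation for each such $F$ that is homogeneous of degree one. This includes the minimum, the geometric mean (Nash social welfare), and the sum of the probabilities of the matchable patients.

\subsection{How Fair are the Known Strategyproof Mechanisms?}
\label{sec:known}

Hiding arcs at $v$ destroys only exchanges that contain $v$. A mechanism that depends on $G$ only through $\Ex$ is therefore strategyproof if
\begin{equation}
\label{eq:mono}
q_v(\Ex\cup\{e\})\ \ge\ q_v(\Ex)
\qquad\text{for every $\Ex$, every $e$, and every patient $v\in e$.}
\end{equation}

The standard way to obtain \eqref{eq:mono} is to draw a strict ranking of all conceivable packings, independently of the reports, and to select the best available one \cite{Hat05}. Adding $e$ either changes nothing or leads to a packing that contains $e$. \emph{Random priority} orders the patients at random and ranks packings lexicographically by the patients covered. It covers each matchable patient with probability at least $1/n$, so it is $n$-Lorenz dominant. Ranking first by cardinality gives a strategyproof mechanism that always returns a maximum-cardinality packing, and that covers each patient who belongs to such a packing with probability at least $1/n$. These are the upper bounds of $n$ in Table~\ref{tab:summary}.

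Both rules are \emph{score mechanisms}. Such a mechanism draws distinct real scores for all conceivable exchanges, independently of the reports, and returns an available packing of maximum total score. For random priority, the score of an exchange is the sum of $2^{-\mathrm{rank}(v)}$ over its patients. Breaking a solver's ties lexicographically along a random order of its cycle variables, which is an idealization of the shuffling heuristic in \cite{CKS26}, also gives a score mechanism.

\begin{proposition}
\label{prop:score}
Let $V$ consist of $n=3m+2$ patients, where $m\ge1$, and let the maximum cycle length be $2$ or $3$. For every score mechanism there is a graph in which some patient is covered with probability at most $(2+\sqrt{\pi m})/(2m+1)$, although some lottery covers every patient with probability at least $1/2$.
\end{proposition}
\begin{proof}
Fix vertices $c_0,c_1,\dots,c_m$, and let $X$ be the set of the other $2m+1$ vertices. Label $X$ uniformly at random as $u,x_1,y_1,\dots,x_m,y_m$. Join $c_0$ by a 2-cycle to every vertex of $X$, and join $c_i$ by 2-cycles to $x_i$ and $y_i$. The graph is bipartite, so it has no 3-cycles. Match $u$ with $c_0$, and match either all the $x_i$ or all the $y_i$ with the $c_i$, each with probability $1/2$. This lottery covers everyone with probability at least $1/2$.

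Fix the scores, and let $a_z$ be the score of $\{z,c_0\}$ for $z\in X$. If $u$ is covered, then for each $i$ some $z\in\{x_i,y_i\}$ is uncovered. Since $z$ could replace $u$, we have $a_z<a_u$. Thus no pair $\{x_i,y_i\}$ lies among the vertices that score above $u$. The number $j$ of these vertices is uniform on $\{0,\dots,2m\}$. Given $j$, the probability that they contain no pair is zero if $j>m$, and otherwise equals
\[
\prod_{i=0}^{j-1}\frac{2m-2i}{2m-i}\ \le\ e^{-j(j-1)/(4m)}.
\]
The sum of these bounds over $j\ge0$ is at most $2+\int_0^\infty e^{-s^2/(4m)}\,ds=2+\sqrt{\pi m}$. Averaging over the scores, and then choosing the best labeling, proves the claim.
\end{proof}

In this example $u$ is crowded out by patients who have another option but happened to lose it. A fairer mechanism must use the reports to tell $u$ apart from this crowd, without rewarding a member of the crowd for imitating her.

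\section{A Strategyproof Mechanism for Bounded Cycles and Chains}

\begin{theorem}
\label{thm:main}
Suppose that every exchange has at most $L$ vertices, where $2\le L\le n$. There is a strategyproof mechanism with expected running time $n^{O(L)}$ that is $\alpha$-Lorenz dominant for
\[
\alpha=12L^2(\log_2n+2)\,\exp\Bigl(2\sqrt{\ln(2n)\,\ln(2L\ln n+5)}\Bigr).
\]
Moreover, a patient who hides arcs so as to destroy an exchange strictly lowers her probability of being covered.
\end{theorem}

A \emph{request} is a pair $(u,f)$ with $u\in P$, $u\in f\subseteq V$, and $|f|\le L$. It is \emph{live} if $f\in\Ex$. The number $N$ of requests does not depend on the reports, and $N\le n^L$. We use the parameters
\[
h=\lceil1+L\ln n\rceil,\quad
\Lambda=2h+1,\quad
R=\Bigl\lceil\sqrt{\tfrac{\ln 2n}{\ln\Lambda}}\,\Bigr\rceil,\quad
K=\bigl\lfloor(2n)^{1/R}\bigr\rfloor,\quad
J=\lceil\log_2n\rceil+1,
\]
and the round weights $w_r=2h\Lambda^{-r}$ for $r=1,\dots,R$. These weights satisfy
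\begin{equation}
\label{eq:tail}
\sum_{r'=r+1}^{R}w_{r'}=\Lambda^{-r}-\Lambda^{-R}\qquad(0\le r\le R).
\end{equation}

The \emph{cutoff} $I$ equals $i$ with probability $1/(2hi)$ for $i=1,\dots,N$, and is infinite otherwise. Since $\sum_{i\le N}1/i\le h$, it is infinite with probability at least $1/2$. Put $\sigma(j)=\Pr[I\ge j]$ for $1\le j\le N$, and put $\sigma(N+1)=0$. Then $\sigma$ is decreasing, and for $1\le j\le s\le N$,
\begin{equation}
\label{eq:sigma}
\sigma(j)\ge\frac12
\qquad\text{and}\qquad
\sigma(j)-\sigma(s+1)\ge\sum_{i=j}^{s}\frac1{2hi}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Repeated shuffling with a harmonic cutoff}
\label{alg:main}
\begin{algorithmic}[1]
\Require The family $\Ex$ of available exchanges
\Ensure A packing
\State Draw $p$ uniformly from $\{2^{-j}/(KL^2):0\le j<J\}$.
\State Make each patient \emph{active} independently with probability $p$. All patients are \emph{waiting}.
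\For{$r=1,\dots,R$}
  \State Set $M_r\gets\emptyset$, and draw a fresh uniformly random ordering of all $N$ requests.
  \For{each request $(u,f)$ in this order}
    \If{$(u,f)$ is live, $u$ is waiting, and $f$ is disjoint from every exchange in $M_r$}
      \State Patient $u$ receives an \emph{offer} and is no longer waiting.
      \State If $u$ is active, \emph{accept} the request and add $f$ to $M_r$.
    \EndIf
  \EndFor
\EndFor
\State Select round $r$ with probability $w_r$. With the remaining probability $\Lambda^{-R}$, return $\emptyset$.
\State Draw $I$, and return the exchanges of $M_r$ that were accepted at positions at most $I$.
\end{algorithmic}
\end{algorithm}

The mechanism is Algorithm~\ref{alg:main}. Each round starts with an empty packing, and only the set of waiting patients is carried forward. A patient stops waiting only through one of her own requests, but she can be covered through the requests of others in any round. Offers to inactive patients have no effect on the output and serve only the analysis. Given the orderings and the active set, the probability that $v$ is covered is
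\begin{equation}
\label{eq:payoff}
\sum_{r=1}^Rw_r\,\sigma\bigl(\mathrm{pos}_r(v)\bigr).
\end{equation}
Here $\mathrm{pos}_r(v)$ is the position of the accepted request that covers $v$ in round $r$, or $N+1$ if there is none.

\subsection{Incentives}

We compare two reports by changing one request in one round at a time. For this purpose, allow each round to have its own set of live requests, fixed before any random choice is made.

\begin{lemma}
\label{lem:incentive}
Fix the live requests of every round, and suppose that $(u,e)$ is not live in round $r$. Making it live in round $r$ does not decrease $q_v$ for any patient $v\in e$. If $r=1$, it strictly increases $q_v$.
\end{lemma}
\begin{proof}
Run the old and new processes with the same random choices. Condition on $p$, on the active set, on the orderings of all rounds other than $r$, and on the relative order of the other $N-1$ requests in round $r$. The position $j$ of $(u,e)$ in round $r$ remains uniform on $\{1,\dots,N\}$.

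The two processes agree before round $r$. If $u$ is inactive, or is not waiting at the start of round $r$, then they accept the same requests throughout. So suppose that $u$ is active and waiting.

The requests accepted by the old process do not depend on $j$. Among those accepted in round $r$, take the first whose exchange meets $e$, and let $s$ be its rank among the other $N-1$ requests. If there is none, let $s=N$.

If $j>s$, then $e$ is already blocked when $(u,e)$ is examined, and the processes agree.

If $j\le s$, then $e$ is disjoint from the current packing when $(u,e)$ is examined. Also, $u$ is still waiting, since an earlier offer to her would have been accepted and its exchange would meet $e$ at $u$. The new process therefore accepts $(u,e)$, and $\mathrm{pos}_r(v)=j$. In the old process, any exchange that covers $v$ in round $r$ meets $e$, so $\mathrm{pos}_r(v)\ge s+1$. The later rounds may now differ arbitrarily, but they contribute at most $\sum_{r'>r}w_{r'}$ to \eqref{eq:payoff}. By \eqref{eq:tail} and \eqref{eq:sigma}, the change in \eqref{eq:payoff} is at least
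\[
\Lambda^{-r}\sum_{i=j}^s\frac1i\;-\;\bigl(\Lambda^{-r}-\Lambda^{-R}\bigr).
\]
Now $\sum_{j=1}^s\sum_{i=j}^s1/i=s$. Averaging over $j$ shows that the conditional expected change is at least
\[
\frac1N\Bigl(s\Lambda^{-r}-s\bigl(\Lambda^{-r}-\Lambda^{-R}\bigr)\Bigr)=\frac{s\,\Lambda^{-R}}{N}>0.
\]
If $r=1$, then $u$ is active and waiting with positive probability, so the increase is strict.
\end{proof}

\subsection{Fairness}

Fix a value of $p$, and let $o_u$ be the probability, given $p$, that $u$ receives an offer in some round. The next lemma compares these probabilities with an arbitrary lottery. It does not assume that this lottery serves everyone equally well.

\begin{lemma}
\label{lem:offers}
Let $\vec q^*$ be the coverage vector of any lottery, and let $t>0$. If $p\le t/(KL^2)$, then
\[
\sum_{u\in P}o_u\ \ge\ \frac1t\sum_{u\in P}\min(q^*_u,t)-\frac12.
\]
\end{lemma}
\begin{proof}
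Let $W_r$ be the set of patients still waiting after round $r$. Let $m_r=\E[|P|-|W_r|]$ be the expected number of offers in the first $r$ rounds, with $m_0=0$. The algorithm first uses a patient's activity immediately after her only offer. Her activity is therefore independent of whether and when she receives an offer, and so
\begin{equation}
\label{eq:accept}
\E|M_r|=p\,(m_r-m_{r-1}).
\end{equation}

Let $u\in W_r$, and let $f\in\Ex$ contain $u$. The request $(u,f)$ was examined in round $r$ while $u$ was waiting, and it produced no offer. Hence $f$ contains one of the at most $L|M_r|$ vertices used by $M_r$. Any packing has at most $L|M_r|$ exchanges that contain such a vertex, so it covers at most $L^2|M_r|$ patients of $W_r$. The same bound holds for $\sum_{u\in W_r}q_u^*$. Writing $Q=\sum_{u\in P}\min(q_u^*,t)$, we obtain, in every outcome of the algorithm,
\[
Q\ \le\ t\,(|P|-|W_r|)+L^2|M_r|.
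\]
Take expectations, divide by $t$, and use \eqref{eq:accept} and $L^2p/t\le1/K$. This gives
\[
Q/t\ \le\ m_r+(m_r-m_{r-1})/K.
\]
For the deficit $\delta_r=Q/t-m_r$, this says $\delta_r\le(\delta_{r-1}-\delta_r)/K$, or equivalently $\delta_r\le\delta_{r-1}/(K+1)$. Since $\delta_0\le n$ and $(K+1)^R\ge2n$, we get $\delta_R\le1/2$. Finally, $m_R=\sum_uo_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding an exchange $e$ makes the requests $(u,e)$ with $u\in e\cap P$ live in all rounds. Applying Lemma~\ref{lem:incentive} to these changes one at a time gives \eqref{eq:mono} with strict inequality. This proves both incentive claims.

The algorithm lists the exchanges, scans $N\le n^L$ requests $R$ times, and samples from rational distributions of bit size $n^{O(L)}$. Rejection sampling does this exactly in expected time $n^{O(L)}$.

For fairness, fix $k$, and let $\vec q^*$ maximize $S_k$ over all lotteries. Let $z$ be the number of unmatchable patients. If $k\le z$, then $S_k(\vec q^*)=0$ and there is nothing to prove. Otherwise, put $t=q^*_{(k)}$. Random priority covers each matchable patient with probability at least $1/n$, so
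\[
(k-z)/n\ \le\ S_k(\vec q^*)\ \le\ (k-z)\,t.
\]
Thus $1/n\le t\le1$, and one of the $J$ possible values of $p$ satisfies
\[
\frac{t}{2KL^2}<p\le\frac{t}{KL^2}.
\]
Let $o_u$ be the offer probabilities for this $p$. We have $\sum_u\min(q_u^*,t)=S_k(\vec q^*)+(|P|-k)t$ and $o_u\le1$. By Lemma~\ref{lem:offers}, every set $B$ of $k$ patients therefore satisfies
\[
\sum_{u\in B}o_u\ \ge\ \sum_{u\in P}o_u-(|P|-k)\ \ge\ \frac{S_k(\vec q^*)}{t}-\frac12\ \ge\ \frac{S_k(\vec q^*)}{2t},
\]
where the last step uses $S_k(\vec q^*)\ge t$.

Given $p$, patient $u$ has one of her own requests accepted with probability $p\,o_u$. Whatever its round and position, that exchange is returned with probability at least $w_R/2=h\Lambda^{-R}$. The coverage vector $\vec q$ of the mechanism thus satisfies
\[
\sum_{u\in B}q_u\ \ge\ \frac{h\Lambda^{-R}p}{J}\sum_{u\in B}o_u\ \ge\ \frac{h}{4JKL^2\Lambda^R}\,S_k(\vec q^*).
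\]
Take $B$ to be the $k$ worst-off patients under $\vec q$. It remains to bound $4JKL^2\Lambda^R/h$. With $\beta=\sqrt{\ln(2n)\ln\Lambda}$, our choice of $R$ gives $K\le e^\beta$ and $\Lambda^R\le\Lambda e^\beta$. The bounds $\Lambda\le3h$, $\Lambda\le2L\ln n+5$, and $J\le\log_2n+2$ then give the stated value of $\alpha$.
\end{proof}

Algorithm~\ref{alg:main} may perform few transplants. This can be repaired in expectation, because a report-independent mixture of strategyproof mechanisms is strategyproof.

\begin{corollary}
\label{cor:mix}
Let $L$ and $\alpha$ be as in Theorem~\ref{thm:main}, and let $0<\epsilon<1$. There is a strategyproof, $(\alpha/\epsilon)$-Lorenz dominant mechanism that returns a maximum-cardinality packing with probability at least $1-\epsilon$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:main} with probability $\epsilon$. Otherwise, run the maximum-cardinality priority mechanism of Section~\ref{sec:known}, which requires an exact packing solver.
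\end{proof}

\section{Lower Bounds for Maximum Packings and Long Chains}

We now show that $\epsilon$ cannot be set to zero in Corollary~\ref{cor:mix}, and that Theorem~\ref{thm:main} needs a bound on the size of exchanges. Both proofs place patients on a complete binary tree. By hiding one arc, a patient can make her two children mutually exclusive while remaining necessary for each of them. Strategyproofness must then give her at least the sum of their probabilities. Repeating this down the tree leaves almost nothing for some leaf. Yet only the patients on one path have hidden anything, so a few packings still cover everyone.

\subsection{Maximum-Cardinality Packings of 3-Cycles}

\begin{theorem}
\label{thm:card}
Let $V$ consist of $n=14\cdot2^D-13$ patients, where $D\ge1$, and let the exchanges be the cycles of length at most $3$. Suppose that a mechanism always returns a maximum-cardinality packing, and that no patient can gain by hiding one incoming arc. Then there is a graph in which some patient is covered with probability less than $14/n$, although a lottery over maximum-cardinality packings covers every patient with probability at least $1/\log_2n$.
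\end{theorem}
\begin{proof}
Take a complete binary tree of depth $D$ with root $\rho$. For each nonroot node $x$, create seven patients: a \emph{tree patient}, also called $x$, two \emph{anchors} $b_x,c_x$, three \emph{tokens} $s_x,s_x',s_x''$, and a filler $d_x$. For the root, create only a token $s_\rho$. This gives $7(2^{D+1}-2)+1=n$ patients.

Write $(u,v,w)$ for the cycle $u\to v\to w\to u$. The graph $G$ is the union, over nonroot nodes $x$, of the \emph{idle} cycles
\[
(b_x,s_x,d_x)\qquad\text{and}\qquad(c_x,s_x',s_x''),
\]
and of the cycles
\[
(s,b_x,x)\qquad\text{and}\qquad(s,c_x,x)\qquad\text{for every token $s$ of the parent of $x$.}
\]
There are no other cycles of length at most $3$. A cycle through a tree patient $x$ enters from $b_x$ or $c_x$ and leaves to a token of the parent, so if it has length at most $3$ then it is listed. A cycle that avoids all tree patients cannot move up the tree, so it stays at one node and is idle.

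We say that $x$ \emph{hides} when she deletes the arc $c_x\to x$. This destroys exactly the cycles $(s,c_x,x)$. Whichever patients hide, every exchange has three vertices and contains exactly one anchor, and the idle cycles together cover all anchors. Hence a packing has maximum cardinality if and only if it covers every anchor.

\paragraph{Some leaf is rarely covered.}
For a nonroot node $x$, let $G_x$ be the graph in which exactly the proper ancestors of $x$ other than $\rho$ hide, and let $g(x)=q_x(G_x)$. Suppose that $x$ has children $y$ and $z$. Then $G_y=G_z$, and this graph arises from $G_x$ when $x$ hides.

Consider a maximum packing of $G_y$. It must cover $c_x$ by its idle cycle, which uses $s_x'$ and $s_x''$. So each of $y$ and $z$ can be covered only by using $s_x$, and at most one of them is covered. If one is, then the idle cycle of $b_x$ is unavailable, and the cycle that covers $b_x$ also covers $x$. Since $x$ cannot gain by hiding,
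\begin{equation}
\label{eq:split}
g(x)=q_x(G_x)\ \ge\ q_x(G_y)\ \ge\ g(y)+g(z).
\end{equation}
The two children of the root both need $s_\rho$, so their values of $g$ sum to at most $1$. By \eqref{eq:split}, the values at the $2^D$ leaves also sum to at most $1$. Some leaf $\ell$ therefore has $q_\ell(G_\ell)\le2^{-D}<14/n$.

\paragraph{A fair lottery exists.}
Let $\rho=x_0,x_1,\dots,x_D=\ell$ be the path to this leaf. Let $y$ be either $\ell$ or the sibling of some $x_i$ with $i\ge1$, and let $x_{j}$ be the parent of $y$. There are $D+1$ choices of $y$. For each, we build a maximum packing of $G_\ell$, starting from the packing of all idle cycles.

For $i=1,\dots,j$, replace the idle cycle of $b_{x_i}$ by $(s_{x_{i-1}},b_{x_i},x_i)$. This leaves $s_{x_j}$ free. Neither $y$ nor any descendant of $y$ hides in $G_\ell$, so we can replace the idle cycle of $c_y$ by $(s_{x_j},c_y,y)$. This frees $s_y'$ and $s_y''$, one for each child of $y$ if it has children, and we continue in the same way throughout its subtree.

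The resulting packing covers every anchor. It also covers $s_\rho$, the patients $x_1,\dots,x_j$, and all tree patients in the subtree of $y$. These $D+1$ packings and the idle packing together cover every patient. The uniform lottery over them gives everyone probability at least $1/(D+2)$, and $D+2\le\log_2n$.
\end{proof}

\subsection{Chains}

The next bound makes no efficiency assumption. The manipulation is now to withhold a donor.

\begin{theorem}
\label{thm:chain}
Let $V$ consist of one NDD and $n-1$ patients, and let $7\le L\le n$. Let the exchanges be the cycles of length at most $3$ and the chains of at most $L$ vertices. Suppose that no patient can gain by hiding one outgoing arc. Then there is a graph in which some matchable patient is covered with probability less than $10/L$, although a lottery covers every matchable patient with probability at least $1/(2\log_2L)$. In particular, the mechanism is not $\alpha$-Lorenz dominant for any $\alpha\le L/(20\log_2L)$.
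\end{theorem}
\begin{proof}
Let $D\ge1$ be the largest integer with $5\cdot2^D-3\le L$. Then $2^D>L/10$ and $D+1\le\log_2L$. Take a complete binary tree of depth $D$ whose nodes are patients, and add an arc from the NDD to its root. Let $\lambda(x)$ be the rightmost leaf in the subtree of $x$. For each internal node $x$, with left child $y$ and right child $z$, add three patients $c_x,r_x,r_x'$ and the arcs
\[
x\to y,\qquad x\to c_x,\qquad c_x\to y,\qquad c_x\to z,\qquad
\lambda(y)\to r_x\to r_x'\to c_x.
\]
This uses $5\cdot2^D-3$ vertices, including the NDD, so the bound on chain length never binds. Leave all other vertices isolated. Without the arcs that leave the leaves, the graph is acyclic. Every cycle thus contains a leaf followed by $r_x,r_x',c_x$ for some $x$, and has at least four vertices. So a packing consists of at most one chain.

Let $T_x$ consist of the nodes in the subtree of $x$, together with the three extra patients of each internal node in that subtree. Every arc that enters $T_x$ ends at $x$. There is a path through all of $T_x$ from $x$ to $\lambda(x)$, which we call the \emph{tour} of $x$. For a leaf it is a single vertex. For an internal node it consists of $x$, the tour of $y$, the vertices $r_x,r_x',c_x$, and the tour of $z$.

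\paragraph{Some leaf is rarely covered.}
We say that an internal node $x$ \emph{hides} when she deletes the arc to her left child. Let $G_x$ be the graph in which exactly the proper ancestors of $x$ hide, and let $g(x)=q_x(G_x)$. For children $y,z$ of $x$, the only arcs into $y$ and $z$ in $G_y=G_z$ come from $c_x$. A chain therefore covers at most one of them. If it covers one, then it enters $T_x$ and so covers $x$. Hence \eqref{eq:split} holds for every internal node. Since $g$ is at most $1$ at the root, some leaf $\ell$ has $q_\ell(G_\ell)\le2^{-D}<10/L$.

\paragraph{A fair lottery exists.}
In $G_\ell$, a chain can descend from any internal node $x$ to either child by passing through $c_x$. One such chain descends to $\ell$, covering all its proper ancestors $x$ and their vertices $c_x$. For each of these $D$ ancestors $x$, we use two more chains. The first descends to the child of $x$ that is off the path to $\ell$ and follows its tour, which is intact because no one in that subtree hides. The second descends to $\lambda(y)$, where $y$ is the left child of $x$, and continues to $r_x$ and $r_x'$.

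These $2D+1$ chains cover every nonisolated patient. The uniform lottery over them gives each such patient probability at least $1/(2D+1)\ge1/(2\log_2L)$. For the last claim of the theorem, compare $S_k$ for $k$ equal to one more than the number of isolated patients.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Let $3\le L(n)\le n$, and allow cycles of length at most $3$ and chains of at most $L(n)$ vertices. Strategyproof, $n^{o(1)}$-Lorenz dominant mechanisms exist for all pools of $n$ vertices if and only if $L(n)=n^{o(1)}$.
\end{corollary}
\begin{proof}
If $\ln L=o(\ln n)$, then the factor in Theorem~\ref{thm:main} has logarithm $o(\ln n)$. Otherwise $L(n)\ge n^c$ for some $c>0$ and infinitely many $n$. For all large $n$ among these, Theorem~\ref{thm:chain} rules out every factor up to $n^c/(20\log_2n)$.
\end{proof}

Finally, neither lower bound relies on exact strategyproofness. Suppose only that hiding an arc can multiply a patient's probability by at most $\gamma$, where $1\le\gamma<2$ is fixed. Then \eqref{eq:split} becomes $\gamma\,g(x)\ge g(y)+g(z)$, and some leaf is covered with probability at most $(\gamma/2)^D$. The loss in fairness is still polynomial in $n$ for maximum-cardinality packings, and polynomial in $L$ for chains.

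\end{document}
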